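\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{The pump cost of distributed entanglement generation by coherent feedback: finite bandwidth, transmission loss, and a threshold at transmissivity $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least total pump amplitude that produces a prescribed spectrum of EPR entanglement between two stations joined by a link of transmissivity $\eta$. The stations may contain any number of nondegenerate optical parametric amplifiers (NOPAs) in any stable passive coherent feedback network with vacuum inputs that keeps signal and idler fields separate. Finite bandwidths, losses and time delays are allowed. For networks in which signals cross the link in one direction and idlers in the other, such as the scheme of Shi and Nurdin, we find the least pump in closed form when $\eta\geq1/3$. It is approached without feedback, by a cascade of lossless NOPAs at one station. The threshold is sharp: for every $\eta<1/3$, some spectra are strictly cheaper when both stations are pumped, and the saving is unbounded as $\eta\to0$. For unrestricted routing and every $\eta$, we prove a sum rule that determines the least pump within a factor $\min\{2,(1+\eta)/(2\sqrt\eta)\}$. It implies that the rate of logarithmic negativity is at most $\sqrt\eta$ times the total pump amplitude, and this constant is optimal.
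\end{abstract}

\section{Introduction}
\label{sec:intro}
Continuous-variable quantum communication relies on Einstein-Podolsky-Rosen (EPR) entanglement between propagating fields held by two distant parties, Alice and Bob. The usual source is a nondegenerate optical parametric amplifier (NOPA). Its performance is limited by the available pump, by the bandwidth of its cavity, and by the loss in the link between the parties.

In \cite{SN1}, Shi and Nurdin proposed to place one NOPA at each end of the link, with the signal field running from Alice to Bob and the idler field running back. For the same pump power, this coherent feedback loop gives more entanglement at low frequencies than a single NOPA. They then optimized the interconnection numerically at zero frequency \cite{SN2}, and proved local optimality among static interconnections, for a range of pump values, in the infinite bandwidth limit \cite{SN3}. Longer chains were studied in \cite{SN4}, and squeezing spectra of feedback networks were optimized numerically in \cite{Brif}. These works also observe that delays narrow the entangled band. The question behind them is how much entanglement, over how wide a band, a given pump can deliver across a lossy link, and whether pumping both ends helps.

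In this paper, we treat this question with the number of NOPAs, their bandwidths and the dynamic passive interconnection all left free. We assume classical undepleted pumps, vacuum inputs, NOPAs located at the two stations only, and passive components that do not mix signal with idler. The resource is the total pump amplitude $P=\sum_i\epsilon_i$. With $N$ NOPAs, a lower bound on $P$ also bounds the pump power, since $\sum_i\epsilon_i^2\geq P^2/N$. Entanglement at frequency $\omega$ is described by EPR variances $\nu_j(\omega)$, normalized to $1$ for vacuum, and we put $\nu_0=(1-\eta)/(1+\eta)$. The results are as follows.
\begin{enumerate}
\item Suppose that signals cross the link only from Alice to Bob, idlers only from Bob to Alice, and $\eta\geq1/3$ (up to about $24$ km of fibre). Then the infimum of $P$ over networks that meet a target spectrum $\bar\nu_j(\omega)$ is
\begin{equation}
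\frac1\pi\int_{-\infty}^{\infty}\sum_j\operatorname{arsinh}\frac{1-\bar\nu_j(\omega)}{\sqrt{2(1+\eta)(\bar\nu_j(\omega)-\nu_0)}}\,d\omega .\label{eq:intro}
\end{equation}
A one-way source approaches this value. In this class, whatever feedback gains at one frequency is therefore paid for at others.
\item For every $\eta<1/3$, formula (\ref{eq:intro}) fails. It remains the least cost with all NOPAs at one station, but pumping both stations can be strictly cheaper, by an unbounded factor as $\eta\to0$.
\item For every $\eta$ and any routing of the fields, a logarithmic sum rule gives the least cost within a factor of at most $2$, and within $0.7\%$ on links of up to $5$ km. It yields the sharp bound $\sqrt\eta\,P$ on the entanglement rate.
\end{enumerate}
The lower bounds allow amplification losses. The constructions use lossless NOPAs, in any number and with freely chosen linewidths and detunings.

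Several earlier ideas enter. Integral constraints from analyticity go back to Bode and Fano \cite{Fano}, and were applied to the gain of parametric amplifiers by Kuh and Fukada \cite{Kuh}. The entanglement rate is that of Deng, Habraken and Marquardt \cite{Deng}. Idel, Lercher and Wolf \cite{Idel} studied the total squeezing needed to prepare a Gaussian state when all passive operations are free, so that no lossy link has to be crossed. For sequential Gaussian protocols, the limit $\nu\geq\nu_0$ follows from the no-go theorems for Gaussian distillation and error correction \cite{Giedke,Niset}; see also \cite{Namiki}. Those theorems do not account for the pump. The new step here is to control the interaction between two pumped stations. We show that, in suitable coordinates, it amounts to adding two Hermitian matrices, one for each station. A trace inequality of Rotfel'd then applies when $\eta\geq1/3$.

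The paper is organized as follows. Section~\ref{sec:prelim} reviews the NOPA, the measures of entanglement and two known inequalities. Section~\ref{sec:model} describes the networks. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:opt} constructs networks and determines the costs. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$, use $\cdot^*$ for the adjoint and $|\cdot|$ for the Euclidean norm, and take natural logarithms. Frequency integrals are over the real line. Throughout, $0<\eta<1$ and
\[
\tau=\sqrt\eta,\qquad \nu_0=\frac{1-\eta}{1+\eta},\qquad p=1+\frac1\eta=\frac{2}{1-\nu_0},\qquad C=\frac{1+\eta}{2\tau}.
\]

\subsection{The nondegenerate optical parametric amplifier (NOPA)}
The $i$-th NOPA has a signal mode $a_i$, an idler mode $b_i$ and the pump Hamiltonian $\frac{\imath}{2}\epsilon_i(a_i^*b_i^*-a_ib_i)$, with $\epsilon_i>0$. Its Langevin equations are
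\begin{equation}
\dot a_i=\frac{\epsilon_i}{2}b_i^*+(\text{passive terms}),\qquad \dot b_i^*=\frac{\epsilon_i}{2}a_i+(\text{passive terms}).\label{eq:nopa}
\end{equation}
The passive terms describe detunings, mirrors and amplification losses. We call signal fields $a$-fields and idler fields $b$-fields, and always represent the latter by their adjoints. The equations are then complex linear.

\subsection{EPR entanglement between continuous-mode fields}
Let $y$ list the $a$-fields delivered to Bob and the adjoints of the $b$-fields delivered to Alice. If $H$ is the transfer function from all vacuum inputs to $y$, the spectral matrix is
\[
V(\omega)=H(\imath\omega)H(\imath\omega)^*.
\]
Its eigenvalues $\nu_1(\omega)\leq\nu_2(\omega)\leq\cdots$ are the symplectic eigenvalues of the partially transposed state of Bob's sideband $\omega$ and Alice's sideband $-\omega$. Each $\nu_j<1$ certifies entanglement. The entanglement rate \cite{Deng} is the integrated logarithmic negativity
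\[
\Gamma=\frac1{2\pi}\int\sum_j\max\{0,-\log\nu_j(\omega)\}\,d\omega .
\]

An ideal two-mode squeezer with parameter $r$, whose signal output crosses the link, gives
\begin{equation}
V=\begin{bmatrix}\eta\cosh2r+1-\eta&\tau\sinh2r\\ \tau\sinh2r&\cosh2r\end{bmatrix}.\label{eq:oneway}
\end{equation}
The smaller eigenvalue of this matrix equals $\nu\in(\nu_0,1]$ when $r=c(\nu)$, where
\begin{equation}
\sinh c(\nu)=\frac{1-\nu}{\sqrt{2(1+\eta)(\nu-\nu_0)}}=\frac{\sinh\zeta(\nu)}{C},\qquad
\zeta(\nu)=\frac12\log\frac{1-\nu_0}{\nu-\nu_0}.\label{eq:c}
\end{equation}
We set $c=\zeta=0$ for $\nu\geq1$ and $c=\zeta=\infty$ at $\nu_0$. Both functions are convex and nonincreasing, and $\zeta/C\leq c\leq\zeta$.

For one pair of outputs, the two-mode squeezing spectra of \cite{SN1,SN3} satisfy $V_++V_-=w^*(V(\omega)+V(-\omega))w$ with $w=(1,1)^T$. By convexity, the integral bounds below therefore also hold with the list $\nu_j$ replaced by the single value $(V_++V_-)/4$.

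\subsection{Two known inequalities}
\begin{lemma}[Bode]\label{lem:bode}
Let $\psi$ be bounded and analytic on $\re s>0$, with $|\psi(\imath\omega)|\leq1$ almost everywhere. Suppose $\psi(x)=1-A/x+O(x^{-2})$ as $x\to+\infty$, with $A$ real. Then $-\int\log|\psi(\imath\omega)|\,d\omega\leq\pi A$.
\end{lemma}
\begin{proof}
The Poisson-Jensen inequality gives
\[
-\frac1\pi\int\frac{x^2}{x^2+\omega^2}\log|\psi(\imath\omega)|\,d\omega\leq-x\log|\psi(x)|.
\]
Let $x\to\infty$ and use monotone convergence.
\end{proof}

\begin{lemma}[Rotfel'd \cite{Rot,BL}]\label{lem:rot}
If $\phi:[0,\infty)\to[0,\infty)$ is concave with $\phi(0)=0$, then $\Tr\phi(A+B)\leq\Tr\phi(A)+\Tr\phi(B)$ for all positive semidefinite matrices $A,B$.
\end{lemma}

\section{The system model}
\label{sec:model}
\subsection{Networks and their costs}
A \emph{network} consists of two stations and a link. Each station contains finitely many NOPAs, passive cavities, beamsplitters, phase shifters and delay lines, connected in any way. The link has any number of lines. If $\xi$ lists the fields launched into it at both ends, the arriving fields are $\tau\Theta(s)\xi$ plus the vacuum noise that accompanies the loss. Here $\Theta$ is the transfer function of a passive network, which may describe delays, further loss or a passive node between the stations.

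No passive component mixes $a$-fields with $b$-fields. All free inputs are in the vacuum state, unused outputs are discarded, and delay-free algebraic loops are uniquely solvable. The network is stable, so that $V$ describes its steady state. We write $N$ for the number of NOPAs and $P=\sum_{i=1}^N\epsilon_i$.

\begin{definition}
A network is \emph{counter-propagating} if its link carries $a$-fields only from Alice to Bob and $b$-fields only from Bob to Alice. It is \emph{one-sided} if all its NOPAs are at the same station.
\end{definition}
The dual-NOPA scheme of \cite{SN1} is counter-propagating, and remains so with any delays and any local passive controllers of the kind above.

\begin{definition}
A \emph{target} is a list of continuous functions $\bar\nu_1\leq\cdots\leq\bar\nu_m$ from $\mathbb R$ to $(\nu_0,1]$ that equal $1$ outside a bounded interval. A network \emph{meets} it if $\nu_j(\omega)\leq\bar\nu_j(\omega)$ whenever $\bar\nu_j(\omega)<1$. The infima of $P$ over all, counter-propagating and one-sided networks that meet the target are denoted by $P_{\rm all}$, $P_{\rm cp}$ and $P_{\rm one}$.
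\end{definition}

\subsection{The associated passive network}
Switch off the pumps, and give each of $a_i$ and $b_i$ an auxiliary mirror with damping rate $\epsilon_i$. This adds $-\frac{\epsilon_i}{2}a_i-\sqrt{\epsilon_i}\,u_{a,i}$ to $\dot a_i$ and creates an output $v_{a,i}=\sqrt{\epsilon_i}\,a_i+u_{a,i}$. The same holds for $b_i^*$. The constraints
\[
u_{a,i}=u_{b,i},\qquad v_{a,i}=-v_{b,i}
\]
are equivalent to $u_{a,i}=u_{b,i}=-\frac12\sqrt{\epsilon_i}(a_i+b_i^*)$. They turn the added terms into exactly the pump terms of (\ref{eq:nopa}). Thus the original network is a passive network subject to linear constraints.

Call a field or port \emph{near} if it is at the station where outputs of its type are collected ($a$ at Bob, $b$ at Alice), and \emph{far} otherwise. Each NOPA has one auxiliary port of each kind. Collect the near ports in $u_1,v_1\in\mathbb C^N$ and the far ports in $u_2,v_2\in\mathbb C^N$, all indexed by the NOPAs. With the vacuum inputs set to zero, the passive network gives
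\[
v=S(s)u,\qquad y=L(s)u,\qquad S=\begin{bmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{bmatrix}.
\]
Define matrices $W$, $K$ and $M$, depending on $S$, by
\begin{align}
Wu&=(u_1-u_2,\ v_1+v_2),\qquad K=W^*JW,\qquad J=\diag(I_N,-I_N),\nonumber\\
u^*Mu&=|u_1|^2-|v_1|^2+\eta\,(|u_2|^2-|v_2|^2).\label{eq:M}
\end{align}

\begin{lemma}\label{lem:model}
(a) $S$ is bounded and analytic on $\re s>0$. There, and almost everywhere on the imaginary axis, $L^*L\leq M$.

(b) $S(x)=I-x^{-1}\diag(\epsilon_1,\dots,\epsilon_N,\epsilon_1,\dots,\epsilon_N)+O(x^{-2})$ as $x\to+\infty$.

(c) For almost every $\omega$, $W$ is invertible and $V=I-2LK^{-1}L^*$ at $s=\imath\omega$.
\end{lemma}
\begin{proof}
(a) The transfer function of a passive network is analytic and contractive on $\re s>0$. Apply an input $ue^{st}$ and consider the $a$-fields and $b$-fields separately. The stored energy grows, so each station emits at most the power it receives. Add the two power balances, with weight $1$ for the near station and $\eta$ for the far one. The weighted power arriving from the link is at most the unweighted arriving power. This is at most $\eta$ times the launched power, and hence at most the weighted launched power. The link terms can therefore be dropped, leaving $|y|^2\leq u^*Mu$.

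(b) After the connections are eliminated, the vector $\mathbf a$ of all cavity modes obeys $x\mathbf a=A(x)\mathbf a-Bu$, with $v=B^*\mathbf a+u$. The matrix $A(x)$ stays bounded as $x\to+\infty$, and $B^*B$ is the diagonal matrix in (b).

(c) By (b), the analytic function $\det W$ is not identically zero, so it is nonzero almost everywhere on the axis. Given $w$, solve $W^*(\sigma,\rho)=L^*w$. Restoring the vacuum inputs $n$, the passive network then gives
\[
w^*y-\rho^*(v_1+v_2)=\sigma^*(u_1-u_2)+h^*n
\]
for some vector $h$. The rows of its transfer matrix from $(u,n)$ to $(y,v)$ are orthonormal, so $|w|^2+2|\rho|^2=2|\sigma|^2+|h|^2$. Under the constraints, $w^*y=h^*n$. Hence $w^*Vw=|w|^2-2(|\sigma|^2-|\rho|^2)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:count}
For almost every $\omega$ the following holds. If $V(\omega)$ has $m$ eigenvalues below $\nu<1$ and $\theta=(1-\nu)/2$, then $M-\theta K$ is positive definite on a subspace of dimension $N+m$.
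\end{lemma}
\begin{proof}
The matrix $K$ has $N$ negative eigenvalues, and $\theta I-LK^{-1}L^*=(V-\nu I)/2$ has $m$. Taking the two Schur complements of $\left[\begin{smallmatrix}\theta I&L\\L^*&K\end{smallmatrix}\right]$ shows that $K-L^*L/\theta$ has $N+m$ negative eigenvalues. Now use $L^*L\leq M$.
\end{proof}

\section{Lower bounds on the pump amplitude}
\label{sec:lower}
No bound on $P$ can be deduced from a single frequency. For example, take the dual-NOPA scheme with $\epsilon=x\gamma$, where $\gamma$ is the mirror damping rate, and with no amplification loss. With $h=2x/(1-x^2)$, the transfer function in \cite{SN3} gives
\[
\frac{V_+(0)+V_-(0)}{4}=\frac{(\tau-h)^2+(1-\eta)(1+h^2)}{(1+\tau h)^2}.
\]
This equals $\nu_0$ at $h=\tau$, a value that (\ref{eq:oneway}) reaches only with infinite squeezing. We shall instead bound the entanglement at each frequency by $-\log|\psi|$ for an analytic function $\psi$, and then integrate.

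\subsection{A sum rule for all networks}
Put
\[
z_1=u_1-u_2,\quad z_2=v_1+v_2,\quad z_3=u_1/\tau+\tau u_2,\quad z_4=v_1/\tau-\tau v_2 .
\]
Expanding the squares gives
\begin{equation}
u^*Ku=|z_1|^2-|z_2|^2,\qquad u^*(pM-K)u=|z_3|^2-|z_4|^2.\label{eq:squares}
\end{equation}

\begin{theorem}\label{th:sum}
For every $\eta\in(0,1)$ and every network, $\nu_j(\omega)\geq\nu_0$ almost everywhere and
\begin{equation}
\int\sum_j\zeta(\nu_j(\omega))\,d\omega\leq\pi CP.\label{eq:sum}
\end{equation}
\end{theorem}
\begin{proof}
Let $\theta=(1-\nu)/2$ and $\lambda=(\nu-\nu_0)/(1-\nu_0)$, so that $p\theta=1-\lambda$. With $k=(1-\tau)/(1+\tau)$, set
\[
\tilde z_1=z_1+kz_2,\quad \tilde z_2=z_2+kz_1,\quad \tilde z_3=z_3-kz_4,\quad \tilde z_4=z_4-kz_3 .
\]
Then (\ref{eq:squares}) becomes
\begin{equation}
(1-k^2)\,p\,u^*(M-\theta K)u=\lambda\,(|\tilde z_1|^2-|\tilde z_2|^2)+|\tilde z_3|^2-|\tilde z_4|^2.\label{eq:boost}
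\end{equation}
At $\lambda=0$ this form has at most $N$ positive eigenvalues. Lemma~\ref{lem:count} therefore gives $\nu_j\geq\nu_0$.

At $\lambda=1$ the form is nonnegative, because $M\geq0$. If $\tilde z_1=\tilde z_3=0$, it follows that all the $\tilde z_l$ vanish, and hence $u=0$. So $u\mapsto(\tilde z_1,\tilde z_3)$ is invertible. Define the $N\times N$ matrix $\Phi(s)$ by $\tilde z_4=\Phi\tilde z_1$ on the subspace $\tilde z_3=0$. It is an analytic contraction on $\re s>0$.

Suppose that $\nu_j(\omega)<\nu<1$. The subspace from Lemma~\ref{lem:count} meets $\{\tilde z_3=0\}$ in dimension at least $j$. On the intersection, (\ref{eq:boost}) gives $|\Phi\tilde z_1|^2<\lambda|\tilde z_1|^2$. Letting $\nu\downarrow\nu_j$, we find that the $j$-th smallest singular value of $\Phi$ is at most $e^{-\zeta(\nu_j)}$. The other singular values are at most $1$, so
\begin{equation}
\sum_j\zeta(\nu_j(\omega))\leq-\log|\det\Phi(\imath\omega)|.\label{eq:Phi}
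\end{equation}

It remains to expand $\Phi$ at infinity. It depends analytically on $S$, so by Lemma~\ref{lem:model}(b) it suffices to treat $N=1$ and $S=(1-h)I$ with $h>0$ small. At $h=0$, the vector $u=(\tau,-1)$ gives $\tilde z_2=\tilde z_3=0$ and $\tilde z_4=\tilde z_1$, with $|\tilde z_1|^2=4\tau(1-k^2)$. For small $h$, the corresponding vector with $\tilde z_3=0$ has $\tilde z_2=O(h)$ and $u^*Mu=4\eta h+O(h^2)$. Equation (\ref{eq:boost}) with $\lambda=1$ now gives $1-\Phi^2=2Ch+O(h^2)$. In general, therefore, $\det\Phi(x)=1-CP/x+O(x^{-2})$. Lemma~\ref{lem:bode} and (\ref{eq:Phi}) yield (\ref{eq:sum}).
\end{proof}

\begin{remark}\label{rem:mix}\rm
If the passive components do mix signal and idler, as a general scattering matrix in \cite{SN3} does, Theorem~\ref{th:sum} holds with $2P$ in place of $P$. To see this, let the annihilation operators of all fields play the role of the $a$-fields, and their adjoints the role of the $b$-fields. Each NOPA then counts twice, and $y=(y_1,y_2)$ has near and far components. The $\nu_j$ are now the positive eigenvalues of $\Sigma V$, where $\Sigma=\diag(I,-I)$. The power balance reads $L'^*L'\leq M$, with $L'=\diag(I,\tau I)L$. If $m$ of the $\nu_j$ are below $\nu\in[\nu_0,1)$, then $V<\nu\Sigma$ on an $m$-dimensional subspace. Since $(1+\nu)\eta\geq1-\nu$, the matrix $I-2L'K^{-1}L'^*$ then has $m$ eigenvalues below $\nu$. So Lemma~\ref{lem:count}, and with it the proof above, still applies.
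\end{remark}

\subsection{The exact bound}
The weights in (\ref{eq:sum}) can be improved from $\zeta/C$ to $c$ for counter-propagating networks with $\eta\geq1/3$. We first work with a constant matrix $S$ for which $M>0$ and $W$ is invertible. The eigenvalues $\theta_1,\dots,\theta_{2N}$ of $K^{-1}M$ are real and nonzero. For $\theta>0$, the matrix $M-\theta K$ has $N+\#\{j:\theta_j>\theta\}$ positive eigenvalues. Hence (\ref{eq:squares}) implies $\theta_j\leq1/p$. Define
\[
\delta_j=\frac{\theta_j}{1-\theta_j}\in(-1,\eta],\qquad R(S)=\sum_{j}c(1-2\theta_j),\qquad
\hat S=\frac12\Big(S_{11}+S_{22}-\frac1\eta S_{12}\Big).
\]
For $0<\delta<\eta$, let $q=\sqrt{\eta-(1-\eta)\delta}$. Then $q^2-\delta^2=(\eta-\delta)(1+\delta)$, and (\ref{eq:c}) takes the form
\begin{equation}
c\Big(\frac{1-\delta}{1+\delta}\Big)=\frac12\log\frac{q+\delta}{q-\delta}.\label{eq:cq}
\end{equation}
Note that $1-2\theta_j=(1-\delta_j)/(1+\delta_j)$.

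\begin{lemma}\label{lem:uncoupled}
If $S_{12}=S_{21}=0$, then $R(S)\leq-\log|\det\hat S|$, for every $\eta$.
\end{lemma}
\begin{proof}
Fix $0<\delta<\delta_j$, with the $\delta_j$ in decreasing order, and let $\theta=\delta/(1+\delta)$. The form
\[
u^*\Big(\frac M\theta-K\Big)u=\frac{|u_1|^2-|v_1|^2+q^2(|u_2|^2-|v_2|^2)}{\delta}+2\re(u_1^*u_2+v_1^*v_2)
\]
is positive definite on a subspace of dimension $N+j$. On the $N$-dimensional subspace $u=(q\xi,-\xi)$ it equals
\[
\frac{2q}{\delta}\Big[(q-\delta)\Big(|\xi|^2-\tfrac14|(S_{11}-S_{22})\xi|^2\Big)-(q+\delta)|\hat S\xi|^2\Big].
\]
So $|\hat S\xi|^2<\frac{q-\delta}{q+\delta}|\xi|^2$ on a subspace of dimension $j$. By (\ref{eq:cq}), the $j$-th smallest singular value of $\hat S$ is at most $e^{-c(1-2\theta_j)}$. Since $M>0$, the matrices $S_{11}$, $S_{22}$ and $\hat S$ are contractions, and the claim follows.
\end{proof}

To couple the stations, we use the continuous function
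\begin{equation}
g(\delta)=\begin{cases}\frac12\log(1-\delta/\eta),&-1\leq\delta\leq0,\\[2pt]
\log(\delta+q)-\frac12\log\big(\eta(1+\delta)\big),&0\leq\delta\leq\eta.\end{cases}\label{eq:g}
\end{equation}
By (\ref{eq:cq}), it satisfies
\begin{equation}
g(\delta)=c\Big(\frac{1-\delta}{1+\delta}\Big)+\frac12\log\Big(1-\frac\delta\eta\Big),\qquad -1<\delta<\eta.\label{eq:gc}
\end{equation}
Direct calculation gives
\begin{equation}
g(\eta)+g(-1)=\log2,\qquad g'(-1)=-\frac1{2(1+\eta)},\qquad g'(\eta)-g'(-1)=\frac{3\eta-1}{4\eta^2}.\label{eq:ends}
\end{equation}
The last identity is the source of the threshold.

\begin{lemma}\label{lem:g}
Let $\eta\geq1/3$. If $X_A$, $X_B$ and $X=X_A+X_B$ are Hermitian with spectra in $[-1,\eta]$, then $\Tr g(X)\leq\Tr g(X_A)+\Tr g(X_B)$.
\end{lemma}
\begin{proof}
The function $g$ is clearly concave on $[-1,0]$. On $[0,\eta]$, write $\mu=(1-\eta)/(2q)$, so that $q'=-\mu$ and $q''=-\mu^2/q$. Since $q\leq\delta+q\leq1+\delta$,
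\[
-\frac{d^2}{d\delta^2}\log(\delta+q)=\frac{\mu^2}{q(\delta+q)}+\frac{(1-\mu)^2}{(\delta+q)^2}\geq\frac{1}{2(1+\delta)^2}.
\]
Thus $g$ is concave on $[0,\eta]$ as well.

Let $\tilde g(\delta)=g(\delta)-g'(-1)\delta$. By concavity and (\ref{eq:ends}), $\tilde g$ is nonincreasing on $[-1,0]$ and nondecreasing on $[0,\eta]$, with $\tilde g(0)=0$. Therefore
\[
\phi_+(x)=\tilde g(\min\{x,\eta\}),\qquad \phi_-(x)=\tilde g(-\min\{x,1\})
\]
are nonnegative, nondecreasing and concave on $[0,\infty)$. Write $X^\pm\geq0$ for the positive and negative parts of $X$. Since $\pm X\leq X_A^\pm+X_B^\pm$, Weyl's monotonicity theorem and Lemma~\ref{lem:rot} give
\[
\Tr\phi_\pm(X^\pm)\leq\Tr\phi_\pm(X_A^\pm+X_B^\pm)\leq\Tr\phi_\pm(X_A^\pm)+\Tr\phi_\pm(X_B^\pm).
\]
Adding the two inequalities proves the claim for $\tilde g$. The linear term is additive, so it also holds for $g$.
\end{proof}

Call a matrix indexed by the NOPAs \emph{local} if it has no entries between Alice's NOPAs and Bob's, and \emph{crossing} if it has only such entries. Because $a$-fields and $b$-fields do not mix, $S_{11}$ and $S_{22}$ are local, while $S_{12}$ and $S_{21}$ are crossing. A one-sided network has $S_{12}=S_{21}=0$. A counter-propagating network has $S_{21}=0$.

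\begin{lemma}\label{lem:coupled}
Let $\eta\geq1/3$. Suppose that $S_{11}$ and $S_{22}$ are local, $S_{12}$ is crossing and $S_{21}=0$. Suppose also that $M>0$ and that $W$, $\hat S$ and $S_{11}+S_{22}$ are invertible. Then $R(S)\leq-\log|\det\hat S|$.
\end{lemma}
\begin{proof}
A superscript $0$ will denote quantities obtained by setting $S_{12}=0$. From $M>0$ we get $\|S_{11}\|<1$ and $\|S_{22}\|<1$. So $M^0>0$, and $W^0$ is invertible by hypothesis.

\emph{Step 1: a determinant identity.} From (\ref{eq:M}),
\[
u^*(M-K)u=2\re(u_1^*u_2+v_1^*v_2)-(1-\eta)(|u_2|^2-|v_2|^2).
\]
Since $v_2=S_{22}u_2$, this says that
\begin{equation}
M-K=\begin{bmatrix}0&Y\\Y^*&U\end{bmatrix},\qquad
(M-K)^{-1}=\begin{bmatrix}-(Y^*)^{-1}UY^{-1}&(Y^*)^{-1}\\Y^{-1}&0\end{bmatrix},\label{eq:block}
\end{equation}
where
\[
Y=I+S_{11}^*S_{22},\qquad U=S_{12}^*S_{22}+S_{22}^*S_{12}-(1-\eta)(I-S_{22}^*S_{22}).
\]
The matrix $Y$ is local, invertible and independent of $S_{12}$.

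The map $u\mapsto(z_3,z_4)$ has determinant $\det(-2\hat S)$. By (\ref{eq:squares}), $|\det(pM-K)|=|\det2\hat S|^2$. Since $1-\delta_j/\eta=(1-p\theta_j)/(1-\theta_j)$,
\[
\prod_j\Big(1-\frac{\delta_j}{\eta}\Big)=\frac{|\det(pM-K)|}{|\det(M-K)|}=\frac{|\det2\hat S|^2}{|\det Y|^2}.
\]
In particular $\delta_j<\eta$, and (\ref{eq:gc}) gives
\begin{equation}
\sum_jg(\delta_j)=R(S)+\log|\det2\hat S|-\log|\det Y|.\label{eq:detid}
\end{equation}
The same identity holds for $S^0$, with the same $Y$.

\emph{Step 2: splitting by stations.} Let $D=WM^{-1}W^*>0$. The eigenvalues of $JD$ are $1/\theta_j$, and $\theta_j<1$, so $D-J>0$. Thus $G=(D-J)^{-1}$ is positive definite, and $JG$ has eigenvalues $\delta_j$. By the Woodbury identity,
\[
G=-J-JW(M-K)^{-1}W^*J,\qquad W=\begin{bmatrix}I&-I\\S_{11}&S_{12}+S_{22}\end{bmatrix}.
\]
The matrix $S_{12}$ enters only through $U$ and the second block column of $W$. Because of the zero block in the inverse in (\ref{eq:block}), every term of $G$ contains at most one factor $S_{12}$ or $S_{12}^*$. All the other factors are local. Hence $G^0$ is local and $G-G^0$ is crossing. That is, $G^0$ consists of the two diagonal blocks of $G$ that belong to the stations.

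Split $J=J_A+J_B$ by stations, and put
\[
X_A=G^{1/2}J_AG^{1/2},\qquad X_B=G^{1/2}J_BG^{1/2}.
\]
The eigenvalues of $X_A+X_B$ are the $\delta_j$. The nonzero eigenvalues of $X_A$ are those of $J_AG$. They depend only on Alice's diagonal block of $G$, so they are those of $J_AG^0$. The same holds for Bob. Together, the nonzero eigenvalues of $X_A$ and $X_B$ are therefore the $\delta_j^0$. Lemma~\ref{lem:g} gives $\sum_jg(\delta_j)\leq\sum_jg(\delta_j^0)$.

By (\ref{eq:detid}) and Lemma~\ref{lem:uncoupled},
\[
R(S)+\log|\det\hat S|\leq R(S^0)+\log|\det\hat S^0|\leq0 .
\]
\end{proof}

\begin{theorem}\label{th:exact}
Suppose that the network is counter-propagating and $\eta\geq1/3$, or that it is one-sided and $\eta\in(0,1)$. Then
\begin{equation}
\int\sum_jc(\nu_j(\omega))\,d\omega\leq\pi P.\label{eq:exact}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:model}, $\psi(s)=\det\hat S(s)$ is bounded and analytic on $\re s>0$, and $\psi(x)=1-P/x+O(x^{-2})$. The determinants of $W$, $\hat S$ and $S_{11}+S_{22}$ are analytic and not identically zero. They are therefore nonzero at $\imath\omega$ for almost every $\omega$. Fix such an $\omega$.

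For $0<\varrho<1$, replacing $S$ by $\varrho S$ preserves these invertibilities and makes $M$ positive definite. Lemma~\ref{lem:uncoupled} or Lemma~\ref{lem:coupled} gives $R(\varrho S)\leq-\log|\varrho^N\psi|$. If $\nu_j<\nu<1$, the strict positivity in Lemma~\ref{lem:count} persists for $\varrho$ near $1$. So the $j$-th largest of the eigenvalues $\theta_l$ for $\varrho S$ exceeds $(1-\nu)/2$. Letting $\varrho\uparrow1$ and then $\nu\downarrow\nu_j$, we obtain
\[
\sum_jc(\nu_j(\omega))\leq-\log|\psi(\imath\omega)|.
\]
In particular $|\psi(\imath\omega)|\leq1$, and Lemma~\ref{lem:bode} completes the proof.
\end{proof}

\section{Optimization of the network}
\label{sec:opt}
\subsection{From static schemes to finite bandwidth}
A \emph{static scheme} is a finite feedforward circuit of ideal two-mode squeezers, beamsplitters, phase shifters and link crossings. The squeezers are located at the stations. The crossings have transmissivity $\eta$, and take $a$-fields to Bob and $b$-fields to Alice. The next lemma uses only plain lossy lines, with any given common delay.

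\begin{lemma}\label{lem:synth}
Assign a continuous, compactly supported function $r_l(\omega)\geq0$ to each squeezer of a static scheme. There are stable counter-propagating networks, with NOPAs only at the stations of the squeezers and with $P=\frac1\pi\int\sum_lr_l\,d\omega$, whose spectral matrices converge uniformly in $\omega$ to that of the scheme with parameters $r_l(\omega)$.
\end{lemma}
\begin{proof}
Consider one function $r$. Divide the axis into short cells with centres $\Omega_i$, and let $\epsilon_i$ be $1/\pi$ times the integral of $r$ over cell $i$. Cascade lossless NOPAs with these pump amplitudes and damping rate $2\beta$, detuned so that $a_i$ and $b_i^*$ both resonate at $\Omega_i$. They are stable once $\epsilon_i<2\beta$. On the sum and difference of its two inputs, the $i$-th NOPA has the transfer functions
\[
\frac{\imath(\omega-\Omega_i)-\beta\mp\epsilon_i/2}{\imath(\omega-\Omega_i)+\beta\mp\epsilon_i/2}
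=\chi_i(\omega)\exp\Big(\pm\frac{\epsilon_i\beta}{\beta^2+(\omega-\Omega_i)^2}+O(\epsilon_i^2/\beta^2)\Big).
\]
Here $\chi_i$ is the all-pass transfer function of the unpumped cavity. As the cells shrink, $\sum_i\epsilon_i^2\to0$, and the sum of the exponents converges uniformly to $\pm$ the Poisson integral of $r$ at height $\beta$. As $\beta\to0$, that integral converges uniformly to $r$. So the cascade is uniformly close to $\prod_i\chi_i(\omega)$ times an ideal squeezer with parameter $r(\omega)$.

Replace each squeezer of the scheme by such a cascade, and pass every parallel field through an unpumped copy of it. At each link crossing, pass every other field through a local delay equal to that of the link. All fields then acquire the same scalar phase, which does not affect $V$. The network is feedforward and hence stable.
\end{proof}

To evaluate a static scheme, we rewrite a combination $w^*y$ of its outputs backwards through the circuit, and follow the coefficients of the fields. They start on near fields. A link crossing moves a coefficient to a far field, multiplies it by $\tau$, and leaves the remainder on a loss input. A squeezer, with suitable phases, maps a pair of coefficients $(\alpha,\beta)$ to
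\[
(\alpha\cosh r-\beta\sinh r,\ \beta\cosh r-\alpha\sinh r).
\]
This lowers $|\alpha|^2$ and $|\beta|^2$ by the same amount. Let $\Delta$ be the sum of these amounts over all squeezers.

Let $Z$ be the sum of the squared near coefficients plus $1/\eta$ times the sum of the squared far ones, excluding loss inputs. Only the squeezers change $Z$. At the inputs, $Z=|w|^2-p\Delta$ and $w^*Vw=|w|^2-2\Delta$. Hence
\begin{equation}
w^*Vw=\nu_0|w|^2+(1-\nu_0)Z.\label{eq:Z}
\end{equation}
We describe the next two schemes in this backward order.

\begin{lemma}\label{lem:two}
For every $\eta<1/3$ there is a static scheme with two squeezers of parameter $r$ such that $\nu_0<\nu_1\leq\nu_2<1$ and $c(\nu_1)+c(\nu_2)>2r$.
\end{lemma}
\begin{proof}
Start with coefficients $\alpha_1,\alpha_2$ at Bob and $\beta_1,\beta_2$ at Alice. Move $\beta_1$ across the link and squeeze it with $\alpha_1$, which becomes $\alpha_1'$. A beamsplitter at Bob then forms $\xi=\alpha_1'\sin\varphi+\alpha_2\cos\varphi$. Move $\xi$ across the link and squeeze it with $\beta_2$, which becomes $\beta_2'$.

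In the coordinates $x=(\alpha_1',\alpha_2,\beta_1,\beta_2')$ we have $|w|^2=|x|^2+\Delta$, where
\[
\Delta=x^*Xx=\eta|\beta_1|^2-\Big|\frac{\tau\beta_1}{\cosh r}-\alpha_1'\tanh r\Big|^2+\eta|\xi|^2-\Big|\frac{\tau\xi}{\cosh r}-\beta_2'\tanh r\Big|^2 .
\]
Thus $w^*Vw=x^*(I-X)x$ and $Z=x^*(I-X/\eta)x$. The $\nu_j$ equal $(1-\delta_j)/(1+\delta_j)$, where the $\delta_j$ are the eigenvalues of $X$.

The form $Z$ has determinant $1$ in the coordinates $w$, since every step has determinant of modulus $1$ when far coefficients are divided by $\tau$. The map $x\mapsto w$ has determinant $\cosh^{-2}r$. Hence $\det(I-X/\eta)=\cosh^{-4}r$. In particular $\nu_1>\nu_0$, and (\ref{eq:gc}) gives
\[
\sum_jc(\nu_j)=\Tr g(X)+2\log\cosh r .
\]
As $r\to\infty$, the form $X$ tends to $\eta|\beta_1|^2-|\beta_2'|^2+\eta|\xi|^2-|\alpha_1'|^2$. Its eigenvalues are $\eta$, $-1$, $\eta-h$ and $-1+h$, where $h\downarrow0$ as $\varphi\downarrow0$. By (\ref{eq:ends}),
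\begin{align*}
\lim_{r\to\infty}\Big(\sum_jc(\nu_j)-2r\Big)&=g(\eta-h)-g(\eta)+g(-1+h)-g(-1)\\
&=\frac{1-3\eta}{4\eta^2}\,h+O(h^2).
\end{align*}
Choose $\varphi>0$ small and then $r$ large. Exactly two of the $\delta_j$ are then positive.
\end{proof}

\begin{lemma}\label{lem:rounds}
For every $\eta\in(0,1)$ and $\nu\in(\nu_0,1)$, some static scheme with total squeezing $\sum_lr_l\leq2\zeta(\nu)/C$ has $\nu_1\leq\nu$.
\end{lemma}
\begin{proof}
If $\eta\geq1/12$, then $C<2$, and the scheme (\ref{eq:oneway}) works because $c\leq\zeta$. Let $\eta<1/12$. By (\ref{eq:Z}), we must reduce $Z$ by the factor $e^{2\zeta(\nu)}$. Start with one coefficient at each station, with $|\beta|^2=4|\alpha|^2$.

In a \emph{full round}, split off a part $f|\alpha|^2$ of $|\beta|^2$, where $f=15/(4-\eta)<4$, and move it to Bob. Cancel it completely against $\alpha$, using a squeezer with $\tanh^2r=\eta f$. The remaining squared coefficients are $(1-\eta f)|\alpha|^2$ at Bob and $(4-f)|\alpha|^2$ at Alice. Their ratio is $4$, so the round can be repeated with the stations exchanged. It divides $Z$ by $(4-\eta)/(1-4\eta)\geq4$, and its cost satisfies
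\[
Cr\leq C\sinh r=\frac{\sqrt{15}\,(1+\eta)}{4\sqrt{1-4\eta}}<1.29<2\log2 .
\]

Write $\zeta(\nu)=n\log2+\zeta'$ with $0\leq\zeta'<\log2$, and perform $n$ full rounds. Then move all of the larger coefficient, say $\beta$, across the link and squeeze. Take the coefficients positive, and let $\rho$ be the far coefficient divided by $\tau$ times the near one. It starts at $2$, and
\[
\frac{d\rho}{dr}=\tau\rho^2-\frac1\tau<0,\qquad \frac{d\log Z}{dr}=-\frac{4C\rho}{1+\rho^2}\leq-\frac{8C}{5}\qquad\text{while }\tfrac12\leq\rho\leq2 .
\]
The near coefficient decreases, so $Z$ has fallen by at least a factor $4$ when $\rho=1/2$. The remaining factor $e^{2\zeta'}$ is therefore reached with $r\leq5\zeta'/(4C)$.
\end{proof}

\subsection{The optimal costs}
For a given target, write
\[
P_c=\frac1\pi\int\sum_jc(\bar\nu_j(\omega))\,d\omega,\qquad P_\zeta=\frac1{\pi C}\int\sum_j\zeta(\bar\nu_j(\omega))\,d\omega .
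\]
The quantity $P_c$ is the expression (\ref{eq:intro}).

\begin{theorem}\label{th:main}
For the networks of Section~\ref{sec:model}, the following statements hold.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ and every target, $P_{\rm one}=P_c$.
\item[(b)] $P_{\rm cp}=P_c$ holds for every target if and only if $\eta\geq1/3$.
\item[(c)] For every $\eta\in(0,1)$ and every target,
\[
P_\zeta\leq P_{\rm all}\leq P_{\rm cp}\leq\min\{2,C\}\,P_\zeta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorems~\ref{th:sum} and \ref{th:exact}.

For each $j$, choose a continuous, compactly supported $r_j\geq0$ that strictly exceeds $c(\bar\nu_j)$ on the closure of $\{\bar\nu_j<1\}$. Its integral can be arbitrarily close to that of $c(\bar\nu_j)$. Apply Lemma~\ref{lem:synth} to $m$ independent copies of (\ref{eq:oneway}), with parameters $r_j(\omega)$. The strict margin absorbs the uniform approximation error. The resulting networks meet the target and are both one-sided and counter-propagating. This proves (a), the ``if'' part of (b), and $P_{\rm cp}\leq P_c\leq CP_\zeta$.

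For $\eta<1/3$, take the scheme of Lemma~\ref{lem:two}. Choose $\bar\nu_1,\bar\nu_2$ slightly above its values $\nu_1,\nu_2$ on $[0,1]$, and let them rise to $1$ just outside this interval. Apply Lemma~\ref{lem:synth} with both parameters equal to $r$ on a slightly larger interval and falling quickly to zero outside it. Then $P$ is as close as we wish to $2r/\pi$, while $P_c$ is as close as we wish to $(c(\nu_1)+c(\nu_2))/\pi$. Hence $P_{\rm cp}<P_c$, which completes (b).

Finally, cover $\{\bar\nu_j<1\}$ by short intervals. On each one, use a separate copy of the scheme of Lemma~\ref{lem:rounds}, with $\nu$ slightly below the minimum of $\bar\nu_j$ there. Realize it by Lemma~\ref{lem:synth}, with parameters that are constant on the interval and fall quickly to zero outside it. The total pump is bounded by a Riemann sum for $2P_\zeta$ plus an arbitrarily small error. This proves (c).
\end{proof}

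\begin{corollary}
For every $\eta\in(0,1)$, every network of Section~\ref{sec:model} satisfies $\Gamma\leq\sqrt\eta\,P$, and the constant $\sqrt\eta$ cannot be reduced. Moreover, the supremum of $P_{\rm one}/P_{\rm cp}$ over nontrivial targets lies between $C/2$ and $C$, and so is of order $\eta^{-1/2}$ as $\eta\to0$.
\end{corollary}
\begin{proof}
For $\nu_0<\nu<1$, the weighted arithmetic-geometric mean inequality gives
\[
\nu=\nu_0+(1-\nu_0)e^{-2\zeta}\geq e^{-2(1-\nu_0)\zeta}.
\]
Theorem~\ref{th:sum} then yields $\Gamma\leq(1-\nu_0)CP=\tau P$. As $\nu\uparrow1$, we have $-\log\nu/c(\nu)\to2\tau$. So Theorem~\ref{th:main}(a), applied to targets close to $1$, gives networks with $\Gamma/P\to\tau$.

By Theorem~\ref{th:main}, $P_c/(2P_\zeta)\leq P_{\rm one}/P_{\rm cp}\leq C$. Since $c(\nu)/\zeta(\nu)\to1$ as $\nu\downarrow\nu_0$, nearly flat targets close to $\nu_0$ make $P_c/P_\zeta$ approach $C$.
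\end{proof}

Table~\ref{tb} lists the constants for fibre with a loss of $0.2$ dB per kilometre. Since $P_{\rm one}\leq CP_{\rm all}$, its last column bounds the factor by which any network, however its fields are routed, can undercut a one-sided source.

\begin{table}[htbp]
\centering
\caption{Influence of the distance $d$ (km) on the constants, with $\eta=10^{-0.02d}$}\label{tb}
\begin{tabular}{|c|c|c|c|}
\hline
$d$&$\eta$&$\nu_0$&$C$\\ \hline
$1$&$0.955$&$0.023$&$1.0003$\\ \hline
$5$&$0.794$&$0.115$&$1.0066$\\ \hline
$10$&$0.631$&$0.226$&$1.0266$\\ \hline
$23.86$&$1/3$&$1/2$&$1.1547$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have determined the least total pump amplitude for any target entanglement spectrum over counter-propagating two-station networks with $\eta\geq1/3$. In this range, coherent feedback between the stations can move entanglement in frequency, but it cannot lower the cost below that of a one-way source. For every smaller $\eta$, pumping both stations lowers the cost of some spectra. For all networks that keep signal and idler separate, a sum rule fixes the cost within a factor $\min\{2,C\}$ and gives the sharp rate bound $\Gamma\leq\sqrt\eta\,P$.

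Three questions remain open. We have not found the exact cost for $\eta<1/3$. We do not know whether $P_{\rm all}=P_c$ for $\eta\geq1/3$, that is, whether sending a field back across the link can ever help. Our bounds also do not cover NOPAs placed between the stations, as in the chains of \cite{SN4}.

\end{document}
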